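# Nonmonotone Variational Inequalities of Type $(S)_+$ over Common Solutions of Generalized Mixed Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

Sunthrayuth and Kumam gave an iteration in a Hilbert space for a common solution of generalized mixed equilibrium problems, a system of generalized equilibria, and the fixed point problem of an amenable nonexpansive semigroup. Its limit is selected by a variational inequality with a strongly monotone operator. We study the same iteration when this operator is only Lipschitzian and of type $(S)_+$, without any error bound for the constraints. Every bounded sequence of iterates is then relatively compact in norm and follows the projected flow on the common solution set. Suppose also that the space is separable and that the operator is a gradient satisfying a local Gårding inequality. Then, for almost every constant perturbation of the operator, every bounded sequence of iterates converges strongly to a solution of the perturbed inequality. The objective need not be convex. No deterministic algorithm that uses finitely many evaluations per step can remove the exceptional set, even in the plane.

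## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. A mapping $B:C\to H$ is *$\eta$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$, and *$\nu$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$, where $\eta,\nu>0$. Following Browder [1], $B$ is of *type $(S)_+$* if, for sequences in $C$,
$$x_j\rightharpoonup v,\quad \limsup_{j\to\infty}\langle Bx_j,x_j-v\rangle\le0\quad\Longrightarrow\quad x_j\to v .$$
In finite dimension every mapping has this property.

The *generalized mixed equilibrium problem* of Peng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle\Psi x,y-x\rangle\ge0,\quad\forall y\in C.$$
Its solution set is written $\mathrm{GMEP}(\Theta,\varphi,\Psi)$. A *system of generalized equilibria* [3, 4] asks for $x_1^*,\dots,x_M^*\in C$ such that, with $x_{M+1}^*=x_1^*$,
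$$G_i(x_{i+1}^*,y)+\Big\langle A_ix_i^*+\frac{x_{i+1}^*-x_i^*}{\lambda_i},\,y-x_{i+1}^*\Big\rangle\ge0,\quad\forall y\in C,\ 1\le i\le M.$$
In terms of the resolvents $J$ recalled in Section 2, the first components of its solutions are the fixed points of
$$K=J^{G_M}_{\lambda_M}(I-\lambda_MA_M)\cdots J^{G_1}_{\lambda_1}(I-\lambda_1A_1).$$
Given also a nonexpansive semigroup $\mathcal S$, put
$$\mathcal F=\bigcap_{k=1}^N\mathrm{GMEP}(\Theta_k,\varphi_k,\Psi_k)\cap\operatorname{Fix}(K)\cap\operatorname{Fix}(\mathcal S).$$

In 2013, Sunthrayuth and Kumam [4] combined the viscosity method [5] and the hybrid steepest descent method [6] in the scheme
$$\begin{aligned}
y_n&=KU_{N,n}\cdots U_{1,n}x_n,\qquad U_{k,n}=J^{(\Theta_k,\varphi_k)}_{r_{k,n}}(I-r_{k,n}\Psi_k),\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)P_C\big[\alpha_nVx_n+(I-\alpha_nF)T(\mu_n)y_n\big],
\end{aligned}\tag{1}$$
where $\{\mu_n\}$ is a left regular sequence of means. Here $F$ and $V$ stand for their $\mu F$ and $\gamma V$. Writing $B=F-V$, their Theorem 11 gives strong convergence to the solution of
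$$\hat x\in\mathcal F,\qquad\langle B\hat x,v-\hat x\rangle\ge0,\quad\forall v\in\mathcal F.\tag{2}$$
It requires $F$ to be strongly monotone and the Lipschitz constant of $V$ to be so small that $B$ is strongly monotone too. It also requires $\|\mu_{n+1}-\mu_n\|\to0$ and $r_{k,n}/r_{k,n+1}\to1$.

Conditions of the last kind can be removed by the methods of Maingé [7] and of Aoyama and Kohsaka [8]; see Sulaver [9] for a recent treatment of equilibrium systems. The viscosity theorems of [8, 9] still select the limit by a contraction. Less is known when strong monotonicity fails. In finite dimension, Yamada and Ogura [10] treated paramonotone operators. Iiduka [11] admitted nonmonotone ones, assuming that a residual of the generated sequence is of smaller order than the step size. Projected flows have been used to analyze other finite-dimensional algorithms for nonconvex problems, for example in [12, 13].

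In this paper, we drop the monotonicity of $B$ and keep scheme (1). Under the hypotheses of [4] on the constraints, and for Lipschitzian $F$ and $V$, we prove the following.

1. If $B$ is of type $(S)_+$, then bounded iterates are relatively compact in norm and follow the projected flow of $-B$ on $\mathcal F$. If $B$ is also a gradient and (2) has at most countably many solutions, they converge strongly to one of them (Theorem 8).
2. In a separable space, under a local Gårding inequality, this countability holds for $B-b$ for almost every $b\in H$ (Theorem 9). In finite dimension the Gårding inequality is automatic.
3. No deterministic algorithm with finitely many evaluations per step converges to a solution in every instance, even for a constant $B$ in the plane (Theorem 10).

Theorem 11 of [4] is a special case of Theorem 8.

The main obstacle is that a bounded sequence in infinite dimension may satisfy all the constraints asymptotically and yet stay far from $\mathcal F$. Strong monotonicity normally overcomes this through the distance to the unique solution. We use instead a subsequence with the largest possible defect of compactness. Once compactness is known, we use the asymptotic pseudotrajectories of Benaïm and Hirsch [14] and the Lyapunov argument in [15, Section 6]. Perturbation by a generic constant is an idea from Sard's theorem, as used in [16, 17].

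## 2. Preliminaries

Let $S$ be a semigroup. A *nonexpansive semigroup* $\mathcal S=\{T(s):s\in S\}$ consists of nonexpansive self-mappings of $C$ with $T(st)=T(s)T(t)$. Assume that $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Let $X\subset\ell^\infty(S)$ be a subspace that contains $1$ and all functions $s\mapsto\langle T(s)x,y\rangle$, and that is invariant under the translations $(l_tg)(s)=g(ts)$.

A *mean* is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. A sequence of means is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for each $t\in S$. The formula $\langle T(\mu)x,y\rangle=\mu_s\langle T(s)x,y\rangle$ defines a nonexpansive mapping $T(\mu):C\to C$ that fixes each point of $\operatorname{Fix}(\mathcal S)$ [18].

Bifunctions $\Theta:C\times C\to\mathbb R$ are subject to the usual conditions:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
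- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [19]). *Under (A1)–(A4), for $r>0$ and $x\in H$ there is exactly one $z=J_r^\Theta x\in C$ such that $\Theta(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

If $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, then $\Theta(x,y)+\varphi(y)-\varphi(x)$ also satisfies (A1)–(A4). Its resolvent is denoted by $J_r^{(\Theta,\varphi)}$. For every $r>0$, the fixed point set of $U_r=J_r^{(\Theta,\varphi)}(I-r\Psi)$ is $\mathrm{GMEP}(\Theta,\varphi,\Psi)$. The next estimates are standard.

**Lemma 2.** *If $\Psi$ is $\nu$-inverse strongly monotone and $0<s\le r<2\nu$, then $\|x-U_sx\|\le\|x-U_rx\|$ and*
$$\|U_rx-U_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\nu}\Big)\|(I-U_r)x-(I-U_r)y\|^2.\tag{3}$$

*Proof.* For $z=J_rw$ and $z'=J_sw'$, adding the defining inequalities and using (A2) gives
$$\Big\langle\frac{w-z}r-\frac{w'-z'}s,\,z-z'\Big\rangle\ge0.\tag{4}$$
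With $a=x-U_rx$ and $a'=x-U_sx$, this yields $\langle a/r-a'/s,a'-a\rangle\ge0$. Hence $(\|a\|-\|a'\|)(\|a\|/r-\|a'\|/s)\le0$, which excludes $\|a'\|>\|a\|$.

Next put $d=x-y$, $d'=U_rx-U_ry$, and $e=\Psi x-\Psi y$. By (4), $\langle d-re-d',d'\rangle\ge0$. Therefore
$$\|d'\|^2-\|d\|^2+\|d-d'\|^2\le-2r\langle e,d'\rangle\le-2r\nu\|e\|^2+2r\|e\|\|d-d'\|\le\frac r{2\nu}\|d-d'\|^2.\qquad\square$$

**Lemma 3** (demiclosedness [1]). *If $U:C\to C$ is nonexpansive, $x_j\rightharpoonup v$, and $x_j-Ux_j\to0$, then $Uv=v$.*

The following lemma is a quantitative form of the usual ergodic argument [18].

**Lemma 4.** *Let $p\in\operatorname{Fix}(\mathcal S)$, $x\in C$, and $z=T(\mu)x$. For $t\in S$ and every integer $m\ge1$,*
$$\|z-T(t)z\|\le\|x-p\|\Big(\frac2{\sqrt m}+(m+1)\|l_t^*\mu-\mu\|\Big).$$

*Proof.* Put $R=\|x-p\|$, $\delta=\|l_t^*\mu-\mu\|$, $e=z-T(t)z$, $q(s)=\|T(s)x-z\|^2$, and $g(s)=\langle T(s)x-p,e\rangle$. Then $0\le q\le4R^2$, $g\in X$, and $\|g\|\le R\|e\|$. Expanding $\|T(ts)x-T(t)z\|^2\le q(s)$ gives
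$$\|e\|^2+2\big(g(ts)-\mu(g)\big)\le q(s)-q(ts).$$
Summing over $s,ts,\dots,t^{m-1}s$, we obtain $m\|e\|^2+2\sum_{i=1}^m(l_t^ig-\mu(g))\le4R^2$ on $S$. Apply $\mu$ and use $|\mu(l_t^ig)-\mu(g)|\le i\delta R\|e\|$. The result is $\|e\|^2\le4R^2/m+(m+1)\delta R\|e\|$, which implies the claim. $\square$

Now let $\mathcal F\subset C$ be nonempty, closed, and convex, let $B:C\to H$ be $\ell$-Lipschitzian, and let $\Sigma$ be the solution set of (2).

**Lemma 5** (see [20, 21]). *For each $v\in\mathcal F$ there is a unique locally absolutely continuous $\xi:[0,\infty)\to\mathcal F$ such that $\xi(0)=v$ and, for almost every $t$,*
$$\langle\xi'(t)+B\xi(t),\,y-\xi(t)\rangle\ge0,\quad\forall y\in\mathcal F.\tag{5}$$

We call $\Phi_tv=\xi(t)$ the *projected flow*. Taking $y=\xi(t\pm s)$ in (5) and letting $s\downarrow0$ gives $\langle B\xi,\xi'\rangle=-\|\xi'\|^2$, so $\|\xi'\|\le\|B\xi\|$. Two solutions satisfy
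$$\frac d{dt}\|\xi-\tilde\xi\|^2\le-2\langle B\xi-B\tilde\xi,\xi-\tilde\xi\rangle.\tag{6}$$
Thus $\Phi_t$ is $e^{\ell t}$-Lipschitzian and $\Phi$ is jointly continuous. Points of $\Sigma$ are at rest. Conversely, if $\Phi_tv=v$ on $[0,1]$, then $v\in\Sigma$.

A function $f:\mathcal F\to\mathbb R$ is a *potential* of $B$ on $\mathcal F$ if
$$f(y)-f(x)=\int_0^1\langle B(x+s(y-x)),y-x\rangle\,ds,\quad\forall x,y\in\mathcal F.$$
This holds when $B=\nabla f$. For a potential we have $|f(y)-f(x)-\langle Bx,y-x\rangle|\le\frac\ell2\|y-x\|^2$, so the chain rule gives
$$f(\Phi_tv)=f(v)-\int_0^t\|\xi'(s)\|^2ds.\tag{7}$$

We say that $B$ satisfies a *local Gårding inequality* on $\mathcal F$ if each point of $\mathcal F$ is the center of a closed ball $Q$ of positive radius such that
$$\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2-c\|P(x-y)\|^2,\quad\forall x,y\in\mathcal F\cap Q.\tag{8}$$
Here $\eta>0$, $c\ge0$, and the finite-rank orthogonal projection $P$ may depend on $Q$. A mapping is *compact* if it sends bounded sets to relatively compact sets.

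**Lemma 6.** *(i) If $\dim H<\infty$, every Lipschitzian $B$ is of type $(S)_+$ and satisfies a local Gårding inequality.*

*(ii) If $F$ is strongly monotone and $V:H\to H$ is compact, then $F-V$ is of type $(S)_+$. If $V$ is also of class $C^1$, then $F-V$ satisfies a local Gårding inequality.*

*Proof.* For (i), take $P=I$, $\eta=1$, and $c=\ell+1$.

For (ii), let $\eta_0$ be the modulus of $F$. If $x_j\rightharpoonup v$, compactness gives $\langle Vx_j,x_j-v\rangle\to0$. Hence $\langle(F-V)x_j,x_j-v\rangle\ge\eta_0\|x_j-v\|^2+o(1)$, which proves the first assertion.

The derivative $L=V'(a)$ of a compact mapping is a compact operator. Put $\varepsilon=\eta_0/4$. Choose $P$ with $\|L(I-P)\|\le\varepsilon$, and a ball around $a$ on which $\|V'-L\|\le\varepsilon$. On this ball, $\|Vx-Vy\|\le2\varepsilon\|x-y\|+\|L\|\|P(x-y)\|$. Young's inequality gives (8) with $\eta=\varepsilon$ and $c=\|L\|^2/(4\varepsilon)$. $\square$

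A Borel subset of a separable Hilbert space is *Gaussian null* if every nondegenerate Gaussian measure vanishes on it. "Almost every" will refer to this notion. Such a set has dense complement, and in $\mathbb R^d$ the notion agrees with Lebesgue measure zero.

## 3. Main Results

The following assumptions hold for the rest of the paper. The bifunctions $\Theta_k$ and $G_i$ satisfy (A1)–(A4), and the $\varphi_k:C\to\mathbb R$ are convex and lower semicontinuous. The mappings $\Psi_k,A_i:C\to H$ are inverse strongly monotone with constants $\nu_k,\nu_i'$, and $0<\lambda_i<2\nu_i'$. The semigroup is as in Section 2, $\{\mu_n\}$ is left regular, and $\mathcal F\neq\emptyset$. The mappings $F,V:C\to H$ are Lipschitzian, and $B=F-V$. Finally, $x_1\in C$, $\alpha_n,\beta_n\in(0,1)$, and

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $r_{k,n}\in[\underline r_k,\overline r_k]\subset(0,2\nu_k)$.

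The set $\mathcal F$ is closed and convex, being an intersection of fixed point sets of nonexpansive mappings. Put
$$h_n=(1-\beta_n)\alpha_n,\qquad t_n=\sum_{k<n}h_k .$$
Then $h_n\to0$ and $t_n\to\infty$.

**Lemma 7.** *Let $\{x_n\}$ be generated by (1). There are numbers $E_n\ge0$ and constants $c_1,c_2>0$ such that, for all $n$ and all $p\in\mathcal F$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c_1E_n-2h_n\langle Bx_n,x_n-p\rangle+c_2h_n^2(1+\|x_n\|+\|p\|)^2,\tag{9}$$
*and*
$$n_j\to\infty,\quad E_{n_j}\to0,\quad x_{n_j}\rightharpoonup v\quad\Longrightarrow\quad v\in\mathcal F.\tag{10}$$
*Moreover, $\{x_n\}$ is bounded if $C$ is bounded or if*
$$\liminf_{x\in C,\ \|x\|\to\infty}\frac{\langle Bx,x\rangle}{\|x\|^2}>0.\tag{11}$$

*Proof.* Set $u_n^0=x_n$, $u_n^k=U_{k,n}u_n^{k-1}$ for $1\le k\le N$, $u_n^{N+1}=y_n$, and $w_n=T(\mu_n)y_n$. Define
$$E_n=\sum_{k=1}^{N+1}\|u_n^k-u_n^{k-1}\|^2+\|x_n-w_n\|^2.$$
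Add (3) over the $M$ factors of $K$ and use the Cauchy–Schwarz inequality. This shows that $K$ satisfies an inequality of the form (3) with coefficient $M^{-1}\min_i(1-\lambda_i/(2\nu_i'))$. Hence, for a constant $c_0>0$,
$$\|w_n-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2-c_0\sum_{k=1}^{N+1}\|u_n^k-u_n^{k-1}\|^2.\tag{12}$$

Let $g_n=Fw_n-Vx_n$, $z_n=P_C(w_n-\alpha_ng_n)$, and $R=1+\|x_n\|+\|p\|$. By (12), $\|w_n\|\le2R$. Thus $\|g_n\|$ and $\|Bx_n\|$ are $O(R)$, with constants independent of $n$ and $p$. Since $w_n,p\in C$,
$$\begin{aligned}
\|z_n-p\|^2&\le\|w_n-p\|^2-2\alpha_n\langle g_n,w_n-p\rangle+\alpha_n^2\|g_n\|^2,\\
\|x_n-z_n\|^2&\ge\tfrac12\|x_n-w_n\|^2-\alpha_n^2\|g_n\|^2.
\end{aligned}$$
Also,
$$\langle g_n,w_n-p\rangle-\langle Bx_n,x_n-p\rangle=\langle Fw_n-Fx_n,w_n-p\rangle+\langle Bx_n,w_n-x_n\rangle=O(R\sqrt{E_n}).$$
Insert these estimates and (12) into the identity
$$\|x_{n+1}-p\|^2=\beta_n\|x_n-p\|^2+(1-\beta_n)\|z_n-p\|^2-\beta_n(1-\beta_n)\|x_n-z_n\|^2.$$
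Because $\inf_n\beta_n(1-\beta_n)>0$, there is $c_1>0$ such that
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2c_1E_n-2h_n\langle Bx_n,x_n-p\rangle+O(h_nR\sqrt{E_n}+h_n^2R^2).$$
Young's inequality now gives (9).

Under the premises of (10), all $u_{n_j}^k$ and $w_{n_j}$ converge weakly to $v$. By Lemma 2, the residual of $J^{(\Theta_k,\varphi_k)}_{\underline r_k}(I-\underline r_k\Psi_k)$ at $u_{n_j}^{k-1}$ tends to zero. So does the residual of $K$ at $u_{n_j}^N$. Lemma 4, with $j\to\infty$ and then $m\to\infty$, gives $w_{n_j}-T(t)w_{n_j}\to0$ for each $t\in S$. Lemma 3 yields $v\in\mathcal F$.

Finally, assume (11) and fix $p\in\mathcal F$. Since $\|Bx\|=O(1+\|x\|)$, there is $a>0$ with $\langle Bx,x-p\rangle\ge a\|x\|^2$ for large $\|x\|$. By (9), there is $\rho$ such that, for large $n$, $\|x_n-p\|\ge\rho$ implies $\|x_{n+1}-p\|\le\|x_n-p\|$. When $\|x_n-p\|<\rho$, (9) bounds $\|x_{n+1}-p\|$ by a constant. Hence $\{x_n\}$ is bounded. $\square$

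**Theorem 8.** *Let $B$ be of type $(S)_+$, and let $\{x_n\}$ be a bounded sequence generated by (1). Then the following hold.*

*(i) The sequence is relatively compact in norm. Its set $\Omega$ of cluster points is a compact connected subset of $\mathcal F$, and $\Phi_t\Omega=\Omega$ for $t\ge0$. For every $\tau>0$,*
$$\lim_{n\to\infty}\ \max_{k:\ t_n\le t_k\le t_n+\tau}\big\|x_k-\Phi_{t_k-t_n}(P_{\mathcal F}x_n)\big\|=0.\tag{13}$$

*(ii) If $\langle Bx-By,x-y\rangle>0$ for distinct $x,y\in\mathcal F$, then $\{x_n\}$ converges strongly to the unique solution of (2).*

*For (iii)–(v), suppose instead that $B$ has a potential $f$ on $\mathcal F$.*

*(iii) Some subsequence converges strongly to a point of $\Sigma$. More precisely, the quantities $\Delta_n=\max\{\|x_k-x_n\|:t_n\le t_k\le t_n+1\}$ satisfy $\liminf\Delta_n=0$, and $\operatorname{dist}(x_{n_j},\Sigma)\to0$ along every subsequence with $\Delta_{n_j}\to0$.*

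*(iv) If $f(\Sigma)$ has empty interior in $\mathbb R$, then $\operatorname{dist}(x_n,\Sigma)\to0$.*

*(v) If $\Sigma$ is at most countable, then $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof.* Choose $\rho$ so that the closed ball of radius $\rho$ about $0$ contains all $x_n$ and meets $\mathcal F$. Summing (9) gives a constant $c_3$ such that
$$\|x_n-p\|^2+c_1\sum_{i=k}^{n-1}E_i\le\|x_k-p\|^2+c_3(t_n-t_k)\tag{14}$$
for $k\le n$ and $p\in\mathcal F$ with $\|p\|\le\rho$. Fix $\tau>0$. The number of indices $k$ with $\tau\le t_n-t_k\le2\tau$ tends to infinity with $n$, while the sum of $E_k$ over them stays bounded by (14). Therefore
$$\lim_{n\to\infty}\min\{E_k:\tau\le t_n-t_k\le2\tau\}=0.\tag{15}$$

**First, we prove relative compactness.** The closed span of $\{x_n\}$ is separable, so its closed balls are weakly compact and weakly metrizable. Consider the cluster points $(v,a)$ of $(x_n,\|x_n\|^2)$, with the weak topology in the first component. They form a compact set, on which the upper semicontinuous function $a-\|v\|^2$ attains a maximum $\chi\ge0$. Thus
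$$k_j\to\infty,\quad x_{k_j}\rightharpoonup q\quad\Longrightarrow\quad\limsup_j\|x_{k_j}-q\|^2\le\chi,\tag{16}$$
and there is a subsequence with $x_{n_j}\rightharpoonup v$ and $\|x_{n_j}-v\|^2\to\chi$.

Suppose that, along a subsequence of the indices $j$,
$$k_j\le n_j,\qquad\limsup_j(t_{n_j}-t_{k_j})\le s<\infty,\qquad E_{k_j}\to0,\qquad x_{k_j}\rightharpoonup q .$$
Then $k_j\to\infty$, $\|q\|\le\rho$, and $q\in\mathcal F$ by (10). From (14) and (16),
$$\chi+\|v-q\|^2=\lim_j\|x_{n_j}-q\|^2\le\limsup_j\|x_{k_j}-q\|^2+c_3s\le\chi+c_3s.\tag{17}$$

Assume that $\chi>0$. We claim that there is $\delta>0$ such that, for all large $j$,
$$0\le t_{n_j}-t_k\le\delta,\quad E_k\le\delta\quad\Longrightarrow\quad\langle Bx_k,x_k-v\rangle\ge\delta.\tag{18}$$
Otherwise, along a subsequence there are indices $k_j$ as above with $s=0$ and $\limsup\langle Bx_{k_j},x_{k_j}-v\rangle\le0$. By (17), $q=v$. Property $(S)_+$ gives $x_{k_j}\to v$, and the first inequality of (17) then gives $\chi=0$. This proves the claim.

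Choose $0<\tau\le\delta/2$ with $\sqrt{2c_3\tau}\,\sup_n\|Bx_n\|\le\delta/2$. By (15), there are indices $m_j$ with $\tau\le t_{n_j}-t_{m_j}\le2\tau$ and $E_{m_j}\to0$. Pass to a subsequence with $x_{m_j}\rightharpoonup p$. Then $p\in\mathcal F$, and $\|v-p\|^2\le2c_3\tau$ by (17).

Let $j$ be large and $m_j\le k<n_j$. If $E_k\le\delta$, then (18) and the choice of $\tau$ give $\langle Bx_k,x_k-p\rangle\ge\delta/2$. If $E_k>\delta$, then the term $-c_1E_k$ in (9) dominates the terms of order $h_k$. In both cases, since $h_k\to0$,
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\frac\delta2h_k .$$
Summing over $k$ and using (16), we obtain
$$\chi\le\lim_j\|x_{n_j}-p\|^2\le\limsup_j\|x_{m_j}-p\|^2-\frac{\delta\tau}2\le\chi-\frac{\delta\tau}2,$$
a contradiction. Hence $\chi=0$. By (16), every weakly convergent subsequence converges in norm, so $\{x_n\}$ is relatively compact.

Since $\chi=0$, any convergent subsequence can serve as $\{x_{n_j}\}$ in (17). By (15), its limit lies within $\sqrt{2c_3\tau}$ of $\mathcal F$ for every $\tau>0$. Thus $\Omega\subset\mathcal F$ and
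$$d_n:=\operatorname{dist}(x_n,\mathcal F)\to0.$$

**Next, we prove (13).** Fix $\tau>0$. For given $n$, put $\xi(t)=\Phi_{t-t_n}(P_{\mathcal F}x_n)$ on $[t_n,t_n+\tau]$. There $\xi$, $B\xi$, and $\xi'$ are bounded uniformly in $n$. Write $\xi_k=\xi(t_k)$ and $e_k=\|x_k-\xi_k\|^2$. Let $k\ge n$ and $t_{k+1}\le t_n+\tau$. Using (5) with $y=P_{\mathcal F}x_k$, we get for almost every $t\in[t_k,t_{k+1}]$
$$\frac d{dt}\|x_k-\xi\|^2\le2\langle B\xi,x_k-\xi\rangle+2\|\xi'+B\xi\|d_k=2\langle B\xi_k,x_k-\xi_k\rangle+O(h_k+d_k).$$
On the other hand, (9) with $p=\xi_{k+1}$ gives
$$e_{k+1}\le\|x_k-\xi_{k+1}\|^2-2h_k\langle Bx_k,x_k-\xi_k\rangle+O(h_k^2).$$
Integrate the first estimate and insert it into the second. Since $B$ is $\ell$-Lipschitzian,
$$e_{k+1}\le(1+2\ell h_k)e_k+c_4h_k(h_k+d_k),$$
with $c_4$ independent of $n$ and $k$. Consequently, for $t_n\le t_k\le t_n+\tau$,
$$e_k\le e^{2\ell\tau}\Big(d_n^2+c_4\tau\sup_{i\ge n}(h_i+d_i)\Big),$$
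which proves (13). In particular, for $k_j\ge n_j\to\infty$,
$$x_{n_j}\to v,\quad t_{k_j}-t_{n_j}\to s\quad\Longrightarrow\quad x_{k_j}\to\Phi_sv.\tag{19}$$

Let $x_{n_j}\to v\in\Omega$ and $s\ge0$. Since $h_n\to0$ and $t_n\to\infty$, indices $k_j$ as in (19) exist, so $\Phi_sv\in\Omega$. There are also $m_j\le n_j$ with $t_{n_j}-t_{m_j}\to s$, and any cluster point $v'$ of $\{x_{m_j}\}$ satisfies $\Phi_sv'=v$. Hence $\Phi_s\Omega=\Omega$.

Taking $k_j=n_j+1$ in (19) shows that $\|x_{n+1}-x_n\|\to0$. If $\Omega$ were the union of two disjoint nonempty compact sets, the sequence would cross the gap between them infinitely often with vanishing steps. It would then have a cluster point outside $\Omega$. Thus $\Omega$ is connected, and (i) is proved.

**Finally, we identify the limit set.**

(ii) Suppose that $\Omega$ has positive diameter. By (i), the diameter is attained at a pair $\Phi_1v,\Phi_1v'$ with distinct $v,v'\in\Omega$. But (6) gives $\|\Phi_1v-\Phi_1v'\|<\|v-v'\|$, which is impossible. So $\Omega$ is a single point at rest, and this point solves (2). Strict monotonicity gives uniqueness.

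(iii) Let $v$ minimize $f$ on $\Omega$. By invariance and (7), $v$ is at rest, so $v\in\Sigma$. Whenever $x_{n_j}\to w$, (13) gives $\Delta_{n_j}\to\max_{0\le s\le1}\|\Phi_sw-w\|$. This number vanishes exactly when $w\in\Sigma$. The assertions follow by relative compactness.

(iv) Suppose that $f$ is not constant on $\Omega$, and choose $a\notin f(\Sigma)$ with $\min_\Omega f<a<\max_\Omega f$. Put $f_n=f(P_{\mathcal F}x_n)$, and let $m(n)$ be the first index with $t_{m(n)}\ge t_n+1$. For large $n$, the inequality $f_n\le a$ implies $f_{m(n)}\le a$. Otherwise (19) would produce $v\in\Omega$ with $f(v)\le a\le f(\Phi_1v)$, and (7) would give $v\in\Sigma$ and $f(v)=a$.

Start from a large $n_1$ with $f_{n_1}\le a$ and set $n_{i+1}=m(n_i)$. Then $f_{n_i}\le a$ for all $i$, and each $k\ge n_1$ satisfies $0\le t_k-t_{n_i}<1$ for some $i$. By (19), each point of $\Omega$ has the form $\Phi_sv'$ with $f(v')\le a$. Hence $\max_\Omega f\le a$, a contradiction. So $f$ is constant on $\Omega$, and invariance and (7) give $\Omega\subset\Sigma$.

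(v) By (iv), $\Omega$ is a nonempty connected subset of the countable set $\Sigma$. It is therefore a single point. $\square$

We now show that the countability in (v) holds almost always, although $\mathcal F$ is an arbitrary closed convex set. Replacing $V$ by $V+b$ replaces $B$ by $B-b$. This preserves type $(S)_+$, the existence of a potential, and (11). Let $\Sigma_b$ be the solution set of (2) for $B-b$.

**Theorem 9.** *Let $H$ be separable. Suppose that $B$ is of type $(S)_+$, and that on $\mathcal F$ it has a potential and satisfies a local Gårding inequality. Then there is a Gaussian null set $Z\subset H$, depending only on $B$ and $\mathcal F$, with the following property. For $b\notin Z$, every bounded sequence generated by (1) with $V+b$ in place of $V$ converges strongly to a point of $\Sigma_b$. Boundedness is automatic if $C$ is bounded or (11) holds.*

*Proof.* By separability, $\mathcal F$ is covered by countably many sets $D=\mathcal F\cap Q$ on which (8) holds. Let
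$$Z_D=\{b\in H:\Sigma_b\cap D\text{ is infinite}\},$$
and let $Z$ be the union of these sets. By Theorem 8(v), it suffices to show that each $Z_D$ is Gaussian null.

Let $x\in\Sigma_b\cap D$ and $x'\in\Sigma_{b'}\cap D$. Adding their variational inequalities gives $\langle Bx-Bx',x-x'\rangle\le\langle b-b',x-x'\rangle$. Together with (8), this yields
$$\eta\|x-x'\|\le\|(b+cPx)-(b'+cPx')\|.\tag{20}$$

Suppose that $b_n\to b$ and $v_n\in\Sigma_{b_n}\cap D$. A subsequence of $\{Pv_n\}$ converges. By (20), the corresponding $v_n$ converge, and their limit lies in $\Sigma_b\cap D$. It follows that the set $Z_{i,j}$ of those $b$ for which $\Sigma_b\cap D$ contains $i$ points at mutual distances at least $1/j$ is closed. Hence $Z_D=\bigcap_i\bigcup_jZ_{i,j}$ is a Borel set.

Fix a nondegenerate Gaussian measure. In an orthonormal eigenbasis of its covariance operator, it is a product of nondegenerate normal laws. Let $P_m$ be the projection onto the first $m$ basis vectors. We have
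$$\|Pd\|^2\le2\|P_md\|^2+2\|P(I-P_m)\|^2\|d\|^2,$$
and $\|P(I-P_m)\|\to0$. After changing $\eta$ and $c$, we may therefore assume that $P=P_m$ in (8) and (20). Identify the range of $P$ with $\mathbb R^m$.

Fix $b_0\in\ker P$, and consider all pairs $(x,y)$ with $y\in\mathbb R^m$ and $x\in\Sigma_{b_0+y}\cap D$. As in Minty's parametrization of a monotone graph, assign to each pair the point $s=y+cPx\in\mathbb R^m$. By (20), $s$ determines $x=x(s)$, and $x(\cdot)$ is Lipschitzian on its domain. Hence $g(s)=s-cPx(s)$, which equals $y$, extends to a Lipschitzian mapping $g:\mathbb R^m\to\mathbb R^m$. For every ball $W\subset\mathbb R^m$, the area formula [22] gives
$$\int_{\mathbb R^m}\#\big(W\cap g^{-1}(y)\big)\,dy=\int_W|\det g'(s)|\,ds<\infty .$$
So for Lebesgue almost every $y$, the set $g^{-1}(y)$ meets every bounded set in finitely many points. The mapping $x\mapsto y+cPx$ sends $\Sigma_{b_0+y}\cap D$ injectively into a bounded subset of $g^{-1}(y)$. Thus $b_0+y\notin Z_D$ for almost every $y$. Fubini's theorem completes the proof. $\square$

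The next result shows that an exceptional set is unavoidable, whichever algorithm is used. By an *algorithm* we mean a deterministic procedure that produces points $x_1,x_2,\dots$, each after finitely many evaluations of the mappings $T(s)$ and $T(\mu_k)$. The indices and arguments may depend arbitrarily on earlier answers.

**Theorem 10.** *Let $H=\mathbb R^2$, $C=[-1,1]\times[0,1]$, $F=I$, and $Vx=x+(0,1)$, and let all the equilibrium data be zero. Let $S=(\mathbb N,\max)$ and $\mu_n=\frac1n\sum_{k=1}^n\delta_k$. For every algorithm there is a nonexpansive semigroup $\{T(k):k\in S\}$ on $C$ with $\mathcal F\ne\emptyset$ for which the output does not converge to a solution of (2).*

*Proof.* The means are left regular, because $\|l_k^*\mu_n-\mu_n\|\le2k/n$. Given nonempty closed convex sets $C\supset C_1\supset C_2\supset\cdots$, define $T(k)=P_{C_k}\cdots P_{C_1}$. Then $T(j)T(k)=T(\max\{j,k\})$ and $\mathcal F=\bigcap_kC_k\neq\emptyset$. Since $B\equiv(0,-1)$, the solutions of (2) are the highest points of $\mathcal F$. The sets
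$$D_j=\{(a,s)\in C:s\le4^{-j}(2+(-1)^ja)\},\qquad j\ge1,$$
decrease, and the only highest point of $D_j$ has first coordinate $(-1)^j$.

Suppose that an algorithm always succeeds, and put $k_0=n_0=0$. At stage $j$, keep the sets $C_k$ already fixed for $k\le k_{j-1}$, and run the algorithm with $C_k=D_j$ for all $k>k_{j-1}$. Some output $x_{n_j}$ with $n_j>n_{j-1}$ has first coordinate within $1/2$ of $(-1)^j$. Choose $k_j>k_{j-1}$ larger than all indices used up to that output, and fix $C_k=D_j$ for $k_{j-1}<k\le k_j$.

On the semigroup defined by all these choices, the algorithm produces every one of the points $x_{n_j}$. Its output therefore diverges, a contradiction. $\square$

These instances satisfy the hypotheses of Theorem 9. Their objective is linear, their sets $\mathcal F$ are polygons or segments, and the Lipschitz constant of $V$ equals the modulus of $F$.

*Remark 11.* Type $(S)_+$ cannot be omitted from Theorem 8(i). Genel and Lindenstrauss [23] found a nonexpansive self-mapping $U$ of a bounded closed convex subset of $\ell^2$ for which a sequence $x_{n+1}=(x_n+Ux_n)/2$ converges weakly but not strongly. This is (1) with $F=V=0$, $\Psi_1=I-U$, $r_{1,n}=3/4$, $\beta_n=1/3$, and the other data trivial.

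The potential cannot be omitted from Theorem 9. Let $C=\mathcal F$ be the unit disc with trivial constraints, let $V=0$, and let $F$ be the rotation by a right angle. Suppose that $\|b\|<1$ and $\sum\alpha_n^2<\infty$, and start close to $F^{-1}b$ but not at it. Each step multiplies the distance to $F^{-1}b$ by $(1+h_n^2)^{1/2}$ and turns the iterate about that point through the angle $\arctan h_n$. The sequence therefore circles forever.

Our first corollary contains [4, Theorem 11], without its conditions on $\|\mu_{n+1}-\mu_n\|$ and $r_{k,n}/r_{k,n+1}$.

**Corollary 12.** *If $F-V$ is strongly monotone, then (1) converges strongly to the unique solution of (2).*

*Proof.* Strong monotonicity implies (11) and type $(S)_+$. Apply Lemma 7 and Theorem 8(ii). $\square$

The second removes the smallness condition on the viscosity coefficient.

**Corollary 13.** *Let $H$ be separable, and let $F,V_0:H\to H$ be Lipschitzian gradients. Suppose that $F$ is strongly monotone, that $V_0$ is compact and of class $C^1$, and that $\|V_0x\|=o(\|x\|)$ as $\|x\|\to\infty$. Fix any $\gamma\ge0$. For almost every $b\in H$, scheme (1) with $V=\gamma V_0+b$ converges strongly to a solution of (2).*

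*Proof.* The operator $F-\gamma V_0$ is a gradient and satisfies (11). Apply Lemma 6(ii) and Theorem 9. $\square$

## 4. Some Applications

We apply these results to minimization over $\mathcal F$. A point is *stationary* for a differentiable function $f$ on $\mathcal F$ if it solves (2) with $B=\nabla f$. For nonconvex $f$, such a point need not be a minimizer.

The minimum-norm problem of [4, Section 4] is the case $u=0$, $\psi=0$ of
$$\min_{x\in\mathcal F}\ \tfrac12\|x-u\|^2+\psi(\Lambda x),\tag{21}$$
where $\Lambda$ is a compact linear operator from $H$ into a Hilbert space $H_1$.

**Theorem 14.** *Let $H$ be separable, and let $\psi:H_1\to\mathbb R$, possibly nonconvex, have a bounded Lipschitzian gradient. Let $y_n$ be as in (1). For almost every $u\in H$, the sequence*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big[\alpha_n\big(u-\Lambda^*\nabla\psi(\Lambda x_n)\big)+(1-\alpha_n)T(\mu_n)y_n\big]$$
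*converges strongly to a stationary point of (21).*

*Proof.* Take $F=I$, $Vx=-\Lambda^*\nabla\psi(\Lambda x)$, and $b=u$. The mapping $V$ is compact and has bounded range, so $B$ is of type $(S)_+$ and satisfies (11). If $\ell_\psi$ is a Lipschitz constant of $\nabla\psi$ and $d=x-y$, then
$$\langle Bx-By,d\rangle\ge\|d\|^2-\ell_\psi\|\Lambda d\|^2\ge\big(1-2\ell_\psi\|\Lambda(I-P)\|^2\big)\|d\|^2-2\ell_\psi\|\Lambda\|^2\|Pd\|^2.$$
Since $\Lambda$ is compact, a suitable finite-rank projection $P$ gives (8). Theorem 9 applies. $\square$

**Theorem 15.** *Let $H=\mathbb R^d$, let $C$ be compact, and let $f:\mathbb R^d\to\mathbb R$ be any differentiable function whose gradient is Lipschitzian on $C$. For Lebesgue almost every $b$, scheme (1) with $F=\nabla f$ and $V\equiv b$ converges to a stationary point of $f-\langle b,\cdot\rangle$ on $\mathcal F$.*

*Proof.* Combine Lemma 6(i) with Theorem 9. $\square$

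In both theorems, $T(\mu_n)y$ may be $n^{-2}\sum_{i,j=0}^{n-1}T_1^iT_2^jy$ for commuting nonexpansive mappings $T_1,T_2$. It may also be $\tau_n^{-1}\int_0^{\tau_n}T(s)y\,ds$ for a strongly continuous one-parameter nonexpansive semigroup and any positive $\tau_n\to\infty$. Both sequences of means are left regular.
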